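# Lower bounds on the cost of memory in non-monotone Goldstein–Armijo linesearch methods

Claude

*Autonomous unpublished manuscript*

The complexity bound of Cartis, Sampaio and Toint for non-monotone linesearch methods grows linearly with the memory $M$. Both of their Goldstein–Armijo tests refer to the largest of the last $M+1$ objective values. These tests are shown to force the linear growth in two settings. Let $L_g$ be the gradient's Lipschitz constant, $\Delta$ the initial optimality gap and $\epsilon$ a sufficiently small gradient tolerance.

First, every deterministic or randomized method that enforces the tests, and evaluates derivatives only at its iterates, needs $\Omega((M+1)L_g\Delta\epsilon^{-2})$ iterations on some problem of large dimension. This holds for arbitrary directions, and even if function values along each search line are free. The constant is absolute and the order is attained.

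Second, for $M\ge1$, a function of two variables is constructed on which *every* acceptable sequence with directions within two degrees of steepest descent is this slow, even if chosen with full knowledge of the function. The constant then depends on the linesearch parameters.

**Keywords:** non-linear optimization; lower complexity bounds; linesearch algorithms; non-monotone methods; randomized algorithms

## 1. Introduction

The cost of driving the gradient of a smooth non-convex function below $\epsilon$ is governed by the ratio $K=L_g\Delta/\epsilon^2$. Steepest descent needs $O(K)$ iterations [1]. Examples due to Cartis, Gould and Toint show that the exponent of $\epsilon$ cannot be reduced for this method, with inexact [2,3] or exact [4] linesearches. Carmon et al. [5] proved that, in high dimension, every deterministic or randomized method needs $\Omega(K)$ evaluations.

Less is known for the non-monotone methods that originate with Grippo et al. [6]. Cartis, Sampaio and Toint [7] analysed a Goldstein–Armijo version with memory $M$, and their argument gives $O((M+1)K)$ iterations. Upper bounds for other non-monotone rules were obtained by Grapiglia and Sachs [8], and an asymptotic refinement by Gratton et al. [9]. Sharpness in [7] is inherited from the monotone example of [2], and so concerns $\epsilon$ only. None of the lower bounds cited above involves $M$.

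One might expect the factor $M+1$ to reflect unlucky steps, which better directions, a more careful linesearch or randomization would avoid. An example built by interpolation along one prescribed trajectory cannot exclude this.

Our aim is to give lower bounds that apply to whole families of implementations.

- Theorem 3.4 covers all methods, randomized or not, that enforce the tests of [7] using derivatives at the iterates and function values on the search lines. In high dimension, it raises the bound of [5] by the factor $M+1$ for these methods.
- Theorem 4.3 places no restriction on information and needs only two variables. It requires $M\ge1$ and directions within two degrees of the negative gradient.

The first proof uses a chain of hidden directions and a random rotation, an idea taken from Woodworth and Srebro [10] and from [5]. The new ingredient is that each direction is visible only at the bottom of a well, which the lower Goldstein test keeps closed until the memory has expired. The second result is closest in spirit to that of Asl and Overton [11], who control all monotone Armijo–Wolfe gradient sequences on a non-smooth valley.

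The framework is set out in Section 2. The two bounds are proved in Sections 3 and 4 and discussed in Section 5.

## 2. The problem and algorithms

We wish to minimize $f:\mathbb R^n\to\mathbb R$ from a point $x_0$, under the following assumptions.

**AF0** $f(x_0)-\inf f\le\Delta$.

**AF1** $f$ is continuously differentiable, with gradient $g$.

**AF2** $\|g(x)-g(y)\|\le L_g\|x-y\|$ for all $x,y$.

All our examples are infinitely differentiable. We write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and

$$K=\frac{L_g\Delta}{\epsilon^2},\qquad R_k=\max_{0\le j\le \min[k,M]}f(x_{k-j}),\qquad D_k=R_k-f(x_{k+1}).$$

Given $0<\alpha<\beta<1$, the two tests of [7] read

$$-\alpha\langle g_k,s_k\rangle\le D_k\le-\beta\langle g_k,s_k\rangle. \tag{2.1}$$

They imply the parameter-free condition

$$0\le D_k\le-\langle g_k,s_k\rangle, \tag{2.2}$$

under which $R_k$ is non-increasing. Our first result concerns the following scheme.

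**Algorithm 2.1** *A general non-monotone linesearch method.*

> **Step 0: Initialization.** Set $x_0=0$ and $k=0$.
>
> **Step 1: Derivatives.** Obtain $f(x_k)$, $g_k$ and any higher derivatives of $f$ at $x_k$. Stop if $\|g_k\|\le\epsilon$.
>
> **Step 2: Direction.** Choose a vector $d_k$.
>
> **Step 3: Linesearch.** Obtain the whole function $t\mapsto f(x_k+td_k)$. Choose $t_k$ such that $s_k=t_kd_k$ satisfies (2.2).
>
> **Step 4: Update.** Set $x_{k+1}=x_k+s_k$, increase $k$ by one and go to Step 1.

An *implementation* is a measurable rule, possibly randomized, that makes these choices from the problem constants and all the information obtained so far. No angle condition is imposed. The linesearch of [7] is covered with any rule for its initial stepsize, and with steepest-descent, conjugate-gradient, quasi-Newton or Newton-type directions.

For comparison, we recall what the argument of [7] gives in this model. Fix $\gamma\in[\alpha,\beta]$ and take $d_k=-g_k$. By continuity and AF0, some $t_k>0$ satisfies $D_k=\gamma t_k\|g_k\|^2$, and AF2 gives $t_k\ge2(1-\gamma)/L_g$. Thus $R_k$ falls by at least $2\gamma(1-\gamma)\epsilon^2/L_g$ every $M+1$ iterations. The method therefore stops within

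$$(M+1)\left(1+\frac{K}{2\gamma(1-\gamma)}\right) \tag{2.3}$$

iterations. If $\alpha\le\frac12\le\beta$, we may take $\gamma=\frac12$ and obtain $(M+1)(2K+1)$.

Both examples are built in normalized form. Suppose that $F$ has an $\ell$-Lipschitz gradient, let $c>0$, and set

$$f(x)=\frac{4\ell\epsilon^2}{c^2L_g}\,F\!\left(\frac{cL_g}{2\ell\epsilon}\,x\right). \tag{2.4}$$

This scaling preserves angles, (2.1) and (2.2), and turns a gradient norm $c$ into $2\epsilon$. The function $f$ satisfies AF2. It satisfies AF0 if the initial gap of $F$ is at most $c^2K/(4\ell)$.

## 3. A lower bound for arbitrary directions

We begin with three smooth functions of one variable:

- $\chi$ takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$;
- $a$ is non-decreasing, vanishes on $(-\infty,\frac14]$ and equals $1$ on $[\frac12,\infty)$;
- $h(t)=t-1$ for $|t|\ge\frac14$ and $h(t)=-1$ for $|t|\le\frac1{100}$, with $0\le h'\le\frac54$ and $|h(t)-(t-1)|\le\frac18$ everywhere.

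Let $\sigma=\frac1{100}$ and $\varphi(p)=\sigma[(1+p)^{1/4}-1]$. Define $\lambda$ and $\nu$ by $\varphi(\lambda)=1$ and $\varphi(\nu/(2\lambda))=3$. For a small $r>0$, put $\tau=r^4$ and

$$w(t)=\varphi(\lambda h(t)^2),\qquad \Psi(p)=\varphi(\nu p),\qquad v(t)=\frac{(t-1)^2}{1+(t-1)^2},$$

$$b(t)=t\chi(4t),\qquad \pi(t)=t^2\chi(t/\tau).$$

For $p\ge0$ we have $2p\varphi'(p)\le\frac12(\varphi(p)+\sigma\min[1,p])$. Also $0\le(t-1)h'(t)/h(t)\le\frac32$ for $t\ne1$. Hence

$$0\le(t-1)w'(t)\le\tfrac34\left(w(t)+\sigma\min[1,\lambda(t-1)^2]\right),\qquad 2p\Psi'(p)\le\tfrac12(\Psi(p)+\sigma). \tag{3.1}$$

Moreover,

$$0\le(t-1)v'(t)\le2v(t),\qquad (t-1)a'(t)\le0. \tag{3.2}$$

The function $w$ equals $1$ on $[-\frac1{100},\frac1{100}]$, and $w(t)\ge w(\frac12)\ge\frac23$ for $t\le\frac12$. Since $\varphi'$ is positive and decreasing, there is an absolute constant $c_0>0$ such that

$$|w'(t)|\ge c_0|t-1|\ \text{ if } |t|\ge\tfrac14 \text{ and } w(t)\le3,\qquad \Psi'(p)\ge c_0\ \text{ if }\Psi(p)\le3. \tag{3.3}$$

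Let $U=[u_1,\dots,u_N]\in\mathbb R^{n\times N}$ have orthonormal columns, and write $z=U^Tx$. Define the non-negative functions

$$q(x)=\|x\|^2-\|z\|^2+\sum_{j=1}^N\pi(z_j),$$

$$p(x)=q(x)+\sum_{j=1}^{N-1}a(z_{j+1})v(z_j),\qquad p_j(x)=q(x)+\sum_{i<j}(z_i-1)^2.$$

Our objective is $F=F_0-r^3\Gamma$, where

$$F_0(x)=\sum_{j=1}^Nw(z_j)+\Psi(p(x)),\qquad \Gamma(x)=\sum_{j=1}^N\chi\!\left(\frac{p_j(x)}{r^2}\right)b(z_j). \tag{3.4}$$

For $0\le J<N$, we also define

$$\bar x_J=u_1+\dots+u_J,\qquad B_J=\{x:\|x-\bar x_J\|\le2r\},$$

$$X_J=\{x:|z_j|<\tau\text{ for all }j>J\},\qquad E_J(x)=F(x)-(N-J).$$

Note that $\bar x_0=0$ and $F(0)=N$. Informally, a method that knows only $u_1,\dots,u_J$ is confined to $X_J$, and must enter $B_J$ to discover $u_{J+1}$.

In this section the constants in $O(\cdot)$ are absolute. In particular, they do not depend on $r$, $N$, $n$ or $U$. The three lemmas below hold once $r$ is fixed at a sufficiently small absolute value.

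**Lemma 3.1** *The gradient of $F$ is Lipschitz continuous with an absolute constant $\ell$, and $F\ge-1$. The set $\{F\le N\}$ lies in a ball about the origin whose radius $\varrho_N$ depends only on $N$. Furthermore, for $0\le J<N$:*

*(i) $|E_J|\le\sigma$ on $B_J$, and $E_J\ge-\sigma$ on $X_J$;*

*(ii) on $X_J$, $F$ is given by a formula involving only $u_1,\dots,u_{J+1}$, and on $X_J\setminus B_J$ by one involving only $u_1,\dots,u_J$.*

*Proof* We have $\pi'=O(\tau)$ and $\pi''=O(1)$. The sums defining $p$, $p_j$ and $\sum w(z_j)$ have tridiagonal Hessians in $z$ with bounded entries. Hence these functions have Hessians of norm $O(1)$.

A non-negative function with bounded Hessian has squared gradient norm at most a constant times its value. Thus $\|\nabla p\|^2=O(p)$ and $\|\nabla p_j\|^2=O(p_j)$. Since $\Psi'(p)$ and $p\Psi''(p)$ are bounded, we obtain $\|\nabla^2F_0\|=O(1)$.

On the support of the $j$-th term of $\Gamma$, we have $|z_j|\le\frac12$ and $|z_i-1|\le\sqrt2\,r$ for $i<j$. These supports are therefore disjoint, and

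$$|\Gamma|\le\tfrac12,\qquad \|\nabla\Gamma\|=O(r^{-1}),\qquad \|\nabla^2\Gamma\|=O(r^{-2}). \tag{3.5}$$

This gives the first two claims. If $F(x)\le N$, then every $w(z_j)$ and $\Psi(p(x))$ is at most $N+1$. This bounds $\|z\|$ and $\|x\|^2-\|z\|^2$ in terms of $N$.

Now let $y=x-\sum_{j\le J}z_ju_j$. On the open set $X_J$,

$$q=\|y\|^2+\sum_{j\le J}\pi(z_j),\qquad p=q+\sum_{j<J}a(z_{j+1})v(z_j),\qquad F_0=N-J+\sum_{j\le J}w(z_j)+\Psi(p). \tag{3.6}$$

Thus $\bar x_J$ minimizes $F_0$ on $X_J$, with value $N-J$, and $\nabla F_0(\bar x_J)=0$. It follows that $|E_J|=O(r^2)$ on $B_J$ and $E_J\ge-r^3/2$ on $X_J$, which proves (i).

On $X_J$, the terms of $\Gamma$ with $j>J+1$ vanish, because $p_j\ge(z_{J+1}-1)^2$. The term $j=J+1$ vanishes on $X_J\setminus B_J$, because $p_{J+1}\ge\|x-\bar x_J\|^2$. With (3.6), this proves (ii). □

The next lemma is the key to the construction. Up to a small error, the linear model predicts at most three quarters of the decrease obtained by jumping into $B_J$.

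**Lemma 3.2** *Let $0\le J<N$, $x\in X_J$ and $E_J(x)\le2$. Then*

$$\langle\nabla F(x),x-x'\rangle\le\tfrac34E_J(x)+6\sigma\qquad\text{for all }x'\in B_J. \tag{3.7}$$

*Proof* By (3.5) and (3.6),

$$\sum_{j\le J}w(z_j)+\Psi(p)\le3, \tag{3.8}$$

so that $p\le1/(2\lambda)$. Let $m\le J$ be the last index with $z_m\ge\frac12$, or $m=0$ if there is none.

If $z_{j+1}\ge\frac12$, then $v(z_j)\le p$. Hence $(z_j-1)^2\le2v(z_j)\le1/\lambda$, and so $z_j\ge\frac12$. Descending from $m$, we find that $z_j\ge\frac12$ for all $j\le m$, and that

$$\sum_{j<m}(z_j-1)^2\le2p\le1/\lambda.$$

Each index $j$ with $m<j\le J$ contributes at least $\frac23$ to (3.8), so there are at most four of them. They are the only indices $j\le J$ for which $\pi(z_j)$ or $\pi'(z_j)$ can be non-zero. Using also $\|y\|^2\le p$ and $w(z_j)\le3$, we obtain

$$\sum_{j\le J}\min[1,\lambda(z_j-1)^2]\le6,\qquad \sum_{j\le J}\pi(z_j)\le16\tau^2,\qquad \|x-\bar x_J\|=O(1). \tag{3.9}$$

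We now differentiate (3.6) along $x-\bar x_J=y+\sum_{j\le J}(z_j-1)u_j$. By (3.2),

$$\langle\nabla p(x),x-\bar x_J\rangle\le2p+O(\tau).$$

Then (3.1) and (3.9) give

$$\langle\nabla F_0(x),x-\bar x_J\rangle\le\tfrac34\big(F_0(x)-(N-J)\big)+5\sigma+O(\tau).$$

Finally, $\|\nabla F_0(x)\|=O(\|x-\bar x_J\|)=O(1)$. By (3.5), replacing $\bar x_J$ by $x'$ and $F_0$ by $F$ changes each side by $O(r)$. This proves (3.7) for small $r$. □

We next check that the method cannot terminate in this region.

**Lemma 3.3** *There is an absolute constant $c>0$ such that $\|\nabla F(x)\|\ge c$ under the assumptions of Lemma 3.2.*

*Proof* Let $j\le J+1$ be the first index with $|z_j-1|>\frac12$, and put

$$e=y+\sum_{i<j}(z_i-1)u_i.$$

For $i<j$ we have $\pi'(z_i)=a'(z_i)=0$. Therefore (3.1)–(3.3), (3.6) and (3.8) give $\langle\nabla F_0(x),e\rangle\ge c_0\|e\|^2$. If $\|e\|\ge r/2$, then (3.5) yields

$$\|\nabla F(x)\|\ge c_0r/2-O(r^2)\ge c_0r/4.$$

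Suppose now that $\|e\|<r/2$. By (3.9), $p_j(x)\le\|e\|^2+16\tau^2<r^2$, so that $\nabla\Gamma(x)=b'(z_j)u_j$. Omitting terms whose indices are out of range, we have

$$\langle\nabla F(x),u_j\rangle=w'(z_j)+\Psi'(p)\big[a(z_{j+1})v'(z_j)+a'(z_j)v(z_{j-1})+\pi'(z_j)\big]-r^3b'(z_j).$$

Each of $w'(z_j)$ and $v'(z_j)$ is zero or has the sign of $z_j-1$. There are two cases.

- If $|z_j|\le\frac14$, then $a'(z_j)=0$ and $b'(z_j)=1$. The expression is at most $-r^3+O(\tau)\le-r^3/2$.
- If $|z_j|>\frac14$, then $j\le J$, and $|w'(z_j)|\ge c_0/2$ by (3.3). Since $v(z_{j-1})\le r^2$, the expression has modulus at least $c_0/2-O(r^2)\ge c_0/4$.

The lemma follows with $c=\min[c_0r/4,\,r^3/2]$. □

We can now prove our first main result.

**Theorem 3.4** *There are absolute constants $\kappa_{\rm low},K_0>0$ with the following property. Given $M\ge0$ and $L_g,\Delta,\epsilon>0$ with $K\ge K_0$, there is a dimension $n$ such that every implementation of Algorithm 2.1 performs, with probability at least $\frac12$, at least*

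$$\kappa_{\rm low}\,\frac{(M+1)L_g\Delta}{\epsilon^2}$$

*iterations on some function on $\mathbb R^n$ satisfying AF0–AF2.*

*Proof* Let $N\ge2$ and $T=(N-1)(M+2)$. Draw $U$ uniformly at random, independently of the method's random seed. In view of (2.4), we may regard the method as running on $F$ with tolerance $c/2$.

*The information record.* We maintain a counter $J$ and a subspace $V$ containing $u_1,\dots,u_J$ and all the iterates and directions so far. The record consists of the seed, the vectors added to $V$ and the restriction of $U^T$ to $V$. Initially $J=1$ and $V=\operatorname{span}\{u_1\}$. There are two kinds of update.

- When the method chooses $d_k\notin V$, we add to $V$ the normalized component $\hat d$ of $d_k$ orthogonal to $V$, and we record $U^T\hat d$.
- When $x_{k+1}\in B_J$, we set $k_J=k+1$, add $u_{J+1}$ to $V$ and increase $J$ by one.

We also set $k_0=0$. Let $Y$ be the running sum of $\|U^T\hat d\|^2$ over the updates of the first kind. We follow the process for at most $T$ iterations while $J<N$, and abort it as soon as $Y\ge\tau^2/\varrho_N^2$. We may assume that $\varrho_N\ge1$.

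Let $P_V$ be the orthogonal projector onto $V$. We claim that

$$\sum_{j>J}\|P_Vu_j\|^2\le Y. \tag{3.10}$$

This holds initially and is preserved by updates of the first kind. An update of the second kind removes the term $\|P_Vu_{J+1}\|^2$. It also enlarges $V$ by a unit vector $\hat u\perp V$ with $\langle u_{J+1},\hat u\rangle^2=1-\|P_Vu_{J+1}\|^2$. By Bessel's inequality, the remaining terms grow in total by at most $\|P_Vu_{J+1}\|^2$. This proves (3.10).

Consequently, unless the process has been aborted, every $x\in V$ with $F(x)\le N$ lies in $X_J$. By (2.2), this applies to both $x_k$ and $x_{k+1}$ at iteration $k$.

Lemma 3.1(ii) now shows that the derivatives obtained in Step 1 are determined by the record. So are the values obtained in Step 3, since $F(x)$ depends only on $\|x\|$ and $U^Tx$. All the method's choices are thus functions of the record.

*The process is rarely aborted.* Conditionally on the record, the law of $U$ is invariant under the orthogonal maps that fix $V$ pointwise. This follows by induction from the rotational invariance of $U$. Indeed, $U^T\hat d$ is unchanged by maps fixing $\hat d$, and conditioning on a column of $U$ preserves invariance under maps fixing that column.

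Since $\hat d$ is determined by the record and is orthogonal to $V$, we obtain

$$\mathbb E\big[\|U^T\hat d\|^2\mid\text{record}\big]\le\frac{N}{n-\dim V}\le\frac N{n-N-T}.$$

By Markov's inequality, the process is aborted with probability at most

$$\frac{\varrho_N^2NT}{\tau^2(n-N-T)}.$$

We choose $n>N+T$ large enough for this to be at most $\frac12$.

*Each new direction costs $M+2$ iterations.* Consider a run that is not aborted. We show by induction on $J$ that $H_k=R_k-(N-J)$ is at most $2$ while the counter equals $J$. This is true for $J=1$, since $R_0=N$.

Suppose that it holds for $J$ and that $x_{k+1}\in B_J$. Since $E_J(x_k)\le H_k$, Lemma 3.1(i), (2.2) and Lemma 3.2 give

$$H_k-\sigma\le D_k\le\langle g_k,x_k-x_{k+1}\rangle\le\tfrac34H_k+6\sigma.$$

Therefore

$$x_{k+1}\in B_J\quad\Longrightarrow\quad R_k\le N-J+28\sigma. \tag{3.11}$$

As $R_k$ is non-increasing and $1+28\sigma<2$, the induction continues.

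On the other hand, $x_{k_{J-1}}\in B_{J-1}$, and this point stays in the memory for $M$ further iterations. Thus

$$R_k\ge F(x_{k_{J-1}})\ge N-J+1-\sigma\qquad\text{for }k_{J-1}\le k\le k_{J-1}+M.$$

By (3.11), none of these iterations can enter $B_J$. Hence $k_J\ge k_{J-1}+M+2$. The counter is therefore below $N$ at each of $x_0,\dots,x_{T-1}$, and Lemma 3.3 gives $\|g_k\|\ge c$ at all these points.

*Conclusion.* By Fubini's theorem, some fixed $U$ gives this outcome with probability at least $\frac12$ over the seed. The initial gap of $F$ is at most $N+1$, so we may take $N+1=\lfloor c^2K/(4\ell)\rfloor$ in (2.4). For $K$ above an absolute constant, we then have $T\ge c^2(M+1)K/(8\ell)$. □

Suppose that $\alpha\le\frac12\le\beta$ and $K\ge K_0$. Together with (2.3), the theorem shows that the best dimension-independent complexity of a method enforcing (2.1) in this model is $\Theta((M+1)K)$, with absolute constants. The same count applies to gradient evaluations.

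The proof also covers the constant-weight form of the averaged reference of Zhang and Hager [12], namely $R_0=f(x_0)$ and

$$R_{k+1}=\vartheta R_k+(1-\vartheta)f(x_{k+1}),\qquad 0<\vartheta<1.$$

Under (2.2), this reference is non-increasing and at least $f(x_k)$, so (3.11) is unchanged. By Lemma 3.1(i), $H_k+\sigma$ is at least $1$ at $k=k_{J-1}$, and each iteration retains at least a fraction $\vartheta$ of it. It must fall to $29\sigma$ before $B_J$ is entered, which takes at least $1/(2(1-\vartheta))$ iterations. The lower bound thus becomes $\Omega(K/(1-\vartheta))$.

## 4. A two-dimensional example

Theorem 3.4 relies on hiding information in many dimensions. We now show that, for directions near steepest descent, nothing needs to be hidden.

The example is a slowly descending channel with steep walls. Each wall has a narrow, gently sloping ledge at its foot. The tests (2.1) force a step from a wall onto its ledge, and then from the ledge to the opposite wall. The walls are curved so that positional errors do not accumulate. The slope of the ledges keeps $R_k$ at a controlled height above the floor.

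Fix $M\ge1$ and an integer $N\ge1$. Put $I=(M+1)N$ and $\mu=18/(M+1)\le9$. The following constants depend only on $\alpha$ and $\beta$:

$$\Lambda=\frac3\alpha,\qquad A_0=\frac{20\Lambda}{1-\beta},\qquad A_1=A_0+12\Lambda,\qquad Z_1=\frac{2A_1}\alpha,$$

$$A_2=\frac{4Z_1}{1-\beta},\qquad A_3=A_2+14,\qquad Z_2=\frac{A_3}\alpha.$$

We take $S$ sufficiently large in terms of $\alpha$ and $\beta$. In this section, the constants in $O(\cdot)$ depend only on $\alpha$ and $\beta$.

We use three smooth functions $\omega$, $\zeta$ and $\psi$.

- $\omega$ has period $2$, equals $t-t^2/2$ for $|t|\le\frac13$, and satisfies $|\omega|\le\frac12$ and $|\omega'|\le2$.
- $\zeta$ equals $i$ on $[i-\frac13,i+\frac13]$ for $i=0,\dots,I$, and is constant on each side of $[0,I]$. It satisfies $0\le\zeta'\le4$, and $|\zeta''|$ is bounded by an absolute constant.
- $\psi(\rho)$ vanishes for $\rho\le-2Z_2/S$. Its slope is prescribed below in terms of $Z=-S\rho$.

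| $Z$ | $\le0$ | $[0,1]$ | $[1,Z_1]$ | $[Z_1,2Z_1]$ | $[2Z_1,Z_2]$ | $[Z_2,2Z_2]$ |
|---|---|---|---|---|---|---|
| $\psi'(\rho)$ | $S$ | in $[1,S]$ | $1$ | in $[1,\Lambda]$ | $\Lambda$ | in $[0,\Lambda]$ |

For large $S$, we have $0\le\psi(\rho)\le2$ if $\rho\le0$, and $\psi(\rho)=\psi(0)+S\rho$ if $\rho\ge0$.

For $x=(\xi,\eta)$, define

$$\rho_i(x)=(-1)^i\eta-2-\tfrac14\omega(\xi-i),\qquad F(x)=-\mu\zeta(\xi)+\psi(\rho_0(x))+\psi(\rho_1(x)). \tag{4.1}$$

The function $\rho_i$ depends only on the parity of $i$, and $\rho_0+\rho_1\le-\frac{15}4$. The Hessian of $F$ is bounded by a constant depending only on $\alpha$ and $\beta$.

For $0\le i\le I$, we call $x$

- a *wall point* of index $i$ if $|\xi-i|\le0.3$ and $\rho_i(x)\ge0$;
- a *ledge point* of index $i$ if $|\xi-i|\le\frac13$ and $1\le-S\rho_i(x)\le Z_2$.

At either kind of point,

$$-\nabla F(x)=\psi'(\rho_i(x))\,\big(m_0,-(-1)^i\big),\qquad m_0=\tfrac14(i+1-\xi)\in[\tfrac16,\tfrac13], \tag{4.2}$$

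and in particular $\|\nabla F(x)\|\ge1$. Any step $s_k$ from such a point that makes an angle of at most $2^\circ$ with (4.2) has the form

$$s_k=t\,\big(m,-(-1)^i\big),\qquad t>0,\qquad |m-m_0|\le\frac{(1+m_0^2)\tan2^\circ}{1-m_0\tan2^\circ}\le0.04.$$

We write

$$P=-\langle g_k,s_k\rangle=\psi'(\rho_i(x_k))(1+mm_0)t,$$

and note that $0<m<1$ and $1\le1+mm_0\le1.13$. The floor term at the new point satisfies

$$-\mu i-36t\le-\mu\zeta(\xi+mt)\le-\mu i. \tag{4.3}$$

From now on, $\{x_k\}$ is any sequence for $F$ that satisfies (2.1) and whose steps are non-zero and within $2^\circ$ of $-g_k$. It starts at the wall point of index $0$ with $\xi=0$ and $F(x_0)=A_1$. We measure the height of the reference value by

$$H_k=R_k+\mu k/2.$$

**Lemma 4.1** *Suppose that $0\le i<I$ and $A_0\le H_k\le A_3$.*

*(a) If $k=2i$ and $x_k$ is a wall point of index $i$, then $x_{k+1}$ is a ledge point of index $i$. Moreover, $D_k\ge H_k-2$ and*

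$$\tfrac12(1-\beta)H_k\le-S\rho_i(x_{k+1})\le H_k/\alpha. \tag{4.4}$$

*(b) If $k=2i+1$ and $x_k$ is a ledge point of index $i$, then $x_{k+1}$ is a wall point of index $i+1$. Moreover, $3\alpha\lambda_k\le D_k\le6\lambda_k$, where $\lambda_k=\psi'(\rho_i(x_k))\in[1,\Lambda]$.*

*Proof* (a) Here $R_k=H_k-\mu i$. From (2.1) and (4.3),

$$\alpha St\le\alpha P\le D_k\le A_3+36t.$$

Hence $t=O(1/S)$ and $P=O(1)$, and the new point still satisfies $|\xi-i|\le\frac13$.

Write $\rho=\rho_i(x_k)$ and $\rho^+=\rho_i(x_{k+1})$. Since $\omega$ is quadratic on the relevant interval,

$$S\rho^+=S\rho-P+\delta,\qquad 0\le\delta=Sm^2t^2/8\le Pt.$$

For large $S$, we have $\delta\le1$ and $\delta<(1-\beta)P$. The opposite wall contributes to $F$ at neither point, so $\psi(\rho)\le H_k$ and $D_k=H_k-\psi(\rho^+)$.

If $\rho^+\ge0$, then $D_k\ge P-\delta>\beta P$, which contradicts (2.1). Thus $\rho^+<0$ and $H_k-2\le D_k\le H_k$. By (2.1),

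$$(H_k-2)/\beta\le P\le H_k/\alpha.$$

Since $0\le S\rho\le H_k$, we obtain the upper bound in (4.4), and also

$$-S\rho^+\ge\frac{H_k-2}\beta-H_k-1\ge(1-\beta)H_k-5\ge\tfrac12(1-\beta)H_k.$$

Both bounds in (4.4) lie in $[1,Z_2]$, so $x_{k+1}$ is a ledge point.

(b) Now $R_k=H_k-\mu i-\mu/2$. Put $\rho^+=\rho_{i+1}(x_{k+1})$. Adding the definitions of $\rho_i(x_k)$ and $\rho^+$ gives

$$|t-4-\rho^+|\le\tfrac14+Z_2/S. \tag{4.5}$$

Because $|\omega'|\le2$, the function $\rho_i$ decreases along the step and so remains negative.

Suppose that $\rho^+\le0$. Then $t\le4.3$, so $P\le5\Lambda$. Also $F(x_{k+1})\le-\mu i+4$, whence $D_k\ge A_0-9>5\Lambda$. This contradicts (2.1).

Hence $\rho^+>0$. Using $D_k\ge0$, (4.3) and (4.5), we find that

$$S\rho^+\le A_3+36t\le A_3+36(\rho^++5).$$

Thus $\rho^+=O(1/S)$, and $|t-4|\le0.3$ for large $S$. By the definition of $m_0$,

$$|\xi+mt-(i+1)|=|m_0(t-4)+(m-m_0)t|\le0.1+0.172<0.3.$$

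Therefore $x_{k+1}$ is a wall point of index $i+1$. Finally, $3\lambda_k\le P\le6\lambda_k$, and (2.1) gives the bounds on $D_k$. □

It remains to show that no choice of steps can drive $H_k$ out of the required range.

**Lemma 4.2** *For $0\le k\le2I$, we have $A_0\le H_k\le A_3$ and $\|g_k\|\ge1$.*

*Proof* We argue by induction, starting from $H_0=A_1$ and $H_1=A_1+\mu/2$. Suppose that the bounds on $H_j$ hold for all $j<k$. Lemma 4.1 then applies to iterations $0,\dots,k-1$. In particular, $x_k$ is a wall or ledge point, and $\|g_k\|\ge1$.

*Upper bound.* We always have $H_{j+1}\le H_j+\mu/2$. If $k\le M+1$, this gives $H_k\le A_1+9\le A_3$.

Let $k>M+1$ and suppose that $H_k>A_3$. Since $(M+2)\mu/2<14$, we have $H_j>A_2$ for $k-M-2\le j<k$. By (4.4), $\lambda_j=\Lambda$ for every odd $j$ with $k-M-1\le j<k$. Lemma 4.1 then gives $D_j\ge9$ for every $j$ in this range, odd or even.

Therefore $R_k\le R_{k-M-1}-9$. This means that $H_k\le H_{k-M-1}\le A_3$, a contradiction.

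*Lower bound.* Let $j<k$ be odd. The point $x_{j+1}$ remains in the memory up to iteration $j+M+1$. Lemma 4.1(b) thus gives

$$H_{j+l}\ge H_j-6\lambda_j+\mu l/2\qquad(1\le l\le M+1). \tag{4.6}$$

We claim that $\lambda_j=1$ whenever $H_j\le A_1$. Since $M\ge1$, we have

$$R_j\ge F(x_{j-1})\ge R_{j-1}-6\Lambda.$$

The last inequality is immediate if $j=1$, and otherwise follows from Lemma 4.1(b) at iteration $j-2$. Hence $H_{j-1}\le A_1+6\Lambda\le2A_1$, and (4.4) proves the claim.

Let $M'$ be the largest even integer not exceeding $M+1$. Then $M'\ge\frac23(M+1)$, so $\mu M'/2\ge6$. By (4.6) and the claim,

- if $H_j\le A_1$, then $H_{j+M'}\ge H_j$;
- if $H_j>A_1$, then $H_{j+M'}\ge A_1-6\Lambda$.

It follows that $H_j\ge A_1-6\Lambda$ for all $j<k$ of the form $1,\,1+M',\,1+2M',\dots$. Applying (4.6) to the last of these indices gives $H_k\ge A_1-12\Lambda=A_0$. □

**Theorem 4.3** *Let $0<\alpha<\beta<1$. There are constants $\kappa_{\rm pl},K_1>0$, depending only on $\alpha$ and $\beta$, with the following property. Given $M\ge1$ and $L_g,\Delta,\epsilon>0$ with $K\ge K_1$, there are a function $f:\mathbb R^2\to\mathbb R$ and a point $x_0$ satisfying AF0–AF2 such that*

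$$\|g_k\|>\epsilon\qquad\text{for all }k\le\kappa_{\rm pl}\,\frac{(M+1)L_g\Delta}{\epsilon^2},$$

*for every sequence from $x_0$ whose steps are non-zero, satisfy (2.1) and make an angle of at most $2^\circ$ with $-g_k$.*

*Proof* The function (4.1) has initial gap at most $A_1+\mu I=A_1+18N$. Its gradient has a Lipschitz constant $\ell$ depending only on $\alpha$ and $\beta$. By Lemma 4.2, $\|g_k\|\ge1$ for all $k\le2(M+1)N$. The result follows from (2.4) with $c=1$ and $N=\lfloor(K/(4\ell)-A_1)/18\rfloor$. □

The theorem is not vacuous, since acceptable steps exist along every gradient-related direction [7, Lemma 3.2]. It covers steepest descent with any rule for selecting an acceptable step, including exact minimization of $f$ over all such steps. By (2.3), the *shortest* admissible sequence that reaches $\|g_k\|\le\epsilon$ on this function has $\Theta((M+1)K)$ steps.

## 5. Conclusions and perspectives

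The factor $M+1$ in the analysis of [7] cannot be removed by changing the directions, refining the linesearch or randomizing, as long as derivatives are evaluated only at the iterates. For directions close to steepest descent, it cannot be removed even in the plane with complete knowledge of the objective.

The cause is the presence of $R_k$ in the lower Goldstein test, which rejects a step for being too successful relative to an old function value. If that test refers to $f(x_k)$ instead, monotone Goldstein steps become acceptable again and $O(K)$ iterations are attainable for every $M$.

These are worst-case statements, and we have not tried to optimize the constants, which are very small. The examples depend on $\epsilon$, as they must for gradient-related methods in view of the $o(\epsilon^{-2})$ bound of [9] for a fixed function. Our results leave open whether a method that combines wide angles with gradient evaluations at rejected trial points can avoid the factor $M+1$.
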